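# Order-invariant reference priors for discrete graphical and hierarchical models

Claude

*Autonomous unpublished manuscript*

## Summary

Explicit reference priors which do not depend on the order of the parameter groups are known for certain parameterisations of decomposable graphical models. We determine how far this property extends. The model is any hierarchical log-linear model under multinomial sampling, with arbitrary numbers of levels, and the groups are those of a mixed parameterisation defined by a chain of hierarchical submodels. We prove that three properties are equivalent: order invariance, independence of the groups under the reference prior for the order of the chain, and the Datta–Ghosh factorisation of the information matrix. They hold if and only if the chain satisfies a simple condition on the generating class, and the prior is then explicit and proper. For two groups, the same condition characterises independence under the Jeffreys prior, while independence under the reference prior with the canonical component first characterises cuts.

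*Some key words:* Collapsibility; Cut; Hierarchical log-linear model; Hyper-Markov law; Mixed parameterisation; Order invariance.

## 1 Introduction

A reference prior depends on how the parameter is divided into groups and on how the groups are ranked (Berger & Bernardo, 1992). When the ranking is immaterial, a single prior serves whichever group is of interest. Berger et al. (2015) call this a common reference prior.

Consonni & Leucari (2005, Proposition 13) found such a prior for binary decomposable graphical models. They use one particular two-group mixed parameterisation, whose components are independent under both the reference and the Jeffreys prior. Consonni & Massam (2007) obtained proper order-invariant priors for polytomous decomposable models, with groups attached to a perfect sequence of cliques or to a cut. These results, like those of Gutiérrez-Peña & Rueda (2003) and Consonni et al. (2004) for other exponential families, rest on a sufficient condition of Datta & Ghosh (1995). They do not say which other models and parameterisations behave in the same way, or whether order invariance can occur when the condition fails. Mendoza & Gutiérrez-Peña (2015, § 2) ask for results characterising the models which have a common reference prior.

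We give such a characterisation for hierarchical log-linear models, decomposable or not, when the groups are defined by a chain of hierarchical submodels. Theorem 1 shows that the reference prior is order invariant exactly when every step of the chain is what we call a modular cut, and gives the prior in that case. The formula contains Proposition 13 of Consonni & Leucari (2005) and the clique-wise prior of Consonni & Massam (2007), and it also applies to some non-decomposable graphs. Sufficiency follows from the Datta–Ghosh condition. Most of the work lies in necessity, which we prove by continuing the information determinants to complex cell probabilities. Theorem 2 gives both two-group reference priors for an arbitrary cut, and characterises cuts by prior independence.

Groupings which do not come from hierarchical submodels are outside the scope of the characterisation.

## 2 Parameterisations for discrete hierarchical models

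### 2.1 *Hierarchical models*

Our terminology for graphs is that of Lauritzen (1996). Let $V$ be a finite set, and let $X_v$ take values in $\mathcal X_v=\{0,\dots,m_v\}$, where $m_v\ge1$. For $A\subseteq V$ write $\mathcal X_A=\prod_{v\in A}\mathcal X_v$, and write $p_A$ for the $A$-marginal of a distribution $p$.

A *complex* $\Delta$ is a collection of subsets of $V$, called faces, which contains $\emptyset$ and is closed under taking subsets. Let $L(\Delta)$ be the linear space spanned by the functions of $x_D$, $D\in\Delta$. The hierarchical model $\mathcal M(\Delta)$ consists of the positive distributions $p$ with $\log p\in L(\Delta)$. It is graphical when the faces are the complete sets of a graph, and decomposable when that graph is decomposable. The complex of the sampling model is assumed to contain all singletons, but its subcomplexes need not.

Put $\Delta[A]=\{D\in\Delta:D\subseteq A\}$. Two vertices are adjacent if together they form a face. For a connected component $B$ of $V\setminus A$, let $S(B)$ be the set of vertices of $A$ adjacent to some vertex of $B$. We call $A$ a *cut* of $\Delta$ if every $S(B)$ is a face. This is the collapsibility condition of Asmussen & Edwards (1983); see Frydenberg (1990) for its relation to cuts in the statistical sense.

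We call $A$ a *modular cut* of $\Delta$ if, whenever $u\in A$ and $v\notin A$ are adjacent, every maximal face containing $v$ also contains $u$. In the language of Barmak & Minian (2012), $u$ dominates $v$.

**Proposition 1.** *The set $A$ is a modular cut if and only if $D\cup S(B)\in\Delta$ for every component $B$ of $V\setminus A$ and every $D\in\Delta[B]$. In particular, a modular cut is a cut.*

*Proof.* The definition says that a face containing $v$ remains a face when $u$ is added. Suppose that it holds. If $v,v'\in B$ are adjacent and $u\in A$ is adjacent to $v$, then $\{u,v,v'\}$ is a face. As $B$ is connected, every vertex of $B$ is therefore adjacent to every vertex of $S(B)$. The vertices of $S(B)$ can now be added one at a time to any non-empty $D\in\Delta[B]$, and the case $D=\emptyset$ follows.

Conversely, a face containing $v\in B$ lies in $D\cup S(B)$ for some $D\in\Delta[B]$, and so can be enlarged by any $u\in S(B)$. □

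Modular cuts are easy to list. Draw an arrow $u\to v$ when $u$ and $v$ are adjacent and some maximal face contains $v$ but not $u$. Then $A$ is a modular cut exactly when no arrow leaves $A$.

*Example.* The coronary heart disease model used by Consonni & Leucari (2005) has six binary variables and cliques $\{b,c\}$, $\{b,e\}$, $\{a,e\}$, $\{d,e\}$ and $\{f\}$. Its arrows are $c\to b$, $e\to b$, $b\to e$, $a\to e$ and $d\to e$. The modular cuts are $\emptyset$, $\{f\}$ and the sets containing $\{b,e\}$.

### 2.2 *Exponential family representation*

A basis of $L(\Delta)$ is formed by the constant $1$ and the indicators
$$Y(D,i)=1\{X_D=i\},\qquad \emptyset\ne D\in\Delta,\quad i\in\prod_{v\in D}\{1,\dots,m_v\}.$$
Collect the indicators in a vector $Y$ of dimension $d$. The members of $\mathcal M(\Delta)$ are
$$p_\theta(x)=\exp\{\theta^{T}Y(x)-M(\theta)\},\qquad\theta\in\mathbb R^d. \tag{1}$$

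Let $e=(1,Y^T)^T$. For any function $p$ on $\mathcal X_V$, possibly complex, define
$$\Gamma_\Delta(p)=\sum_xp(x)e(x)e(x)^T,\qquad G_\Delta(p)=\det\Gamma_\Delta(p).$$
If $p$ is a distribution, then $G_\Delta(p)=\det\operatorname{var}_p(Y)$. Hence $G_\Delta(p_\theta)^{1/2}$ is the Jeffreys density of $\theta$. The Cauchy–Binet formula gives
$$G_\Delta(p)=\sum_{I}(\det e_I)^2\prod_{x\in I}p(x), \tag{2}$$
where $I$ runs over the sets of $d+1$ cells and $e_I$ has columns $e(x)$, $x\in I$.

**Proposition 2.** *Let $\Delta$ be a complex.*

(i) *There are $c,c'>0$ such that $G_\Delta(p_\theta)\le c'\exp(-c\|\theta\|)$ for all $\theta$.*

(ii) *If $\operatorname{Re}p(x)>0$ for all $x$, then $\Gamma_\Delta(p)$ is nonsingular, and so is $J^T\Gamma_\Delta(p)^{-1}J$ for every real matrix $J$ of full column rank.*

(iii) *If $\Delta$ is decomposable, with a perfect sequence of cliques $C_i$ and separators $S_i$, and $p\in\mathcal M(\Delta)$, then*
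$$G_\Delta(p)=\frac{\prod_{i\ge1}\prod_{x_{C_i}}p_{C_i}(x_{C_i})}{\prod_{i\ge2}\prod_{x_{S_i}}p_{S_i}(x_{S_i})}. \tag{3}$$

*Proof.* (i) If $\det e_I\neq0$, then $n_I(\theta)=\max_I\theta^TY-\min_I\theta^TY$ is a norm. Moreover
$$\prod_{x\in I}p_\theta(x)\le\min_Ip_\theta/\max_Ip_\theta=\exp\{-n_I(\theta)\}.$$
Now use (2).

(ii) For a complex vector $z\ne0$,
$$\operatorname{Re}(z^*\Gamma_\Delta z)=\sum_x\operatorname{Re}p(x)\,|e(x)^Tz|^2>0,$$
so $\Gamma_\Delta$ is nonsingular. For $z\neq0$ and $w=\Gamma_\Delta^{-1}Jz$, the number $z^*J^T\Gamma_\Delta^{-1}Jz$ is the conjugate of $w^*\Gamma_\Delta w$, and so it too has positive real part.

(iii) In a saturated model the matrix with columns $e(x)$ is unitriangular in a suitable order, whence $G_\Delta(p)=\prod_xp(x)$. In general, adding the clique $C_i$ multiplies the Gram determinant by the determinant of the residual covariance matrix of the new indicators. By the Markov property, their regression on the earlier indicators is their conditional expectation given $X_{S_i}$. The factor is therefore the ratio of the saturated determinants for $C_i$ and $S_i$. □

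These facts are not new. Ibrahim & Laud (1991) use the Cauchy–Binet formula to study propriety of Jeffreys priors, and (ii) is a form of the half-plane property of determinantal polynomials (Choe et al., 2004).

### 2.3 *Mixed parameterisation*

Fix a chain of complexes
$$\{\emptyset\}=\Delta_0\subsetneq\Delta_1\subsetneq\dots\subsetneq\Delta_r=\Delta.$$
Let $Y_k$, of dimension $d_k$, contain the indicators with $D\in\Delta_k\setminus\Delta_{k-1}$. Write $Y_{[k]}=(Y_1,\dots,Y_k)$ and $\mu_{[k]}=E_p(Y_{[k]})$, and abbreviate $L(\Delta_k)$, $\Gamma_{\Delta_k}$ and $G_{\Delta_k}$ to $L_k$, $\Gamma_k$ and $G_k$. Let $\Omega_k$ be the interior of the convex hull of the values of $Y_{[k]}$.

We use two standard properties of regular exponential families (Barndorff-Nielsen, 1978, Ch. 8 and 9). The mean $\mu_{[k]}$ maps $\mathcal M(\Delta_k)$ bijectively on to $\Omega_k$. The pair formed by $\mu_{[k-1]}$ and the canonical coefficient of $Y_k$ maps it bijectively on to $\Omega_{k-1}\times\mathbb R^{d_k}$. Both maps are real analytic with nonsingular Jacobian, so their inverses are real analytic.

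For $p\in\mathcal M(\Delta)$, let $p^{(k)}$ be the member of $\mathcal M(\Delta_k)$ having the same $\mu_{[k]}$ as $p$. Let $\phi_k$ be the coefficient of $Y_k$ in $\log p^{(k)}$. By induction, $\phi_{[k]}=(\phi_1,\dots,\phi_k)$ is an analytic one-to-one function of $\mu_{[k]}$, and $\phi=\phi_{[r]}$ is an analytic parameterisation of $\mathcal M(\Delta)$ with range $\mathbb R^d$. We call $\phi$ the *mixed parameter* of the chain.

For $r=2$ this is the usual mean and canonical pair $(\mu_1,\theta_2)$, apart from a transformation within the first group. Successive projections of this kind appear in Amari (2001), and the construction is related to the marginal log-linear parameters of Bergsma & Rudas (2002).

Let $H$ be the Fisher information matrix of $\phi$ for one observation, with diagonal blocks $H_{kk}$, and put $h_k=\det H_{kk}$.

**Proposition 3.** *The group $\phi_r$ is orthogonal to $\phi_{[r-1]}$, and $H_{rr}$ is the residual covariance matrix of $Y_r$ after regression on $L_{r-1}$ under $p$. Moreover*
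$$h_r=\frac{G_r(p)}{G_{r-1}(p)},\qquad h_k=\det\{J_k^T\,\Gamma_{r-1}(p)^{-1}J_k\}\quad(k<r), \tag{4}$$
*where $J_k=\partial(1,\mu_{[r-1]}^T)^T/\partial\phi_k^T$ has full column rank and depends only on $\phi_{[r-1]}$.*

*Proof.* Differentiate (1) in the coordinates $(\mu_{[r-1]},\phi_r)$. The score for $\mu_{[r-1]}$ is $\operatorname{var}(Y_{[r-1]})^{-1}(Y_{[r-1]}-\mu_{[r-1]})$, and the score for $\phi_r$ is the residual of $Y_r$. The first formula in (4) is then the determinant of a Schur complement. The second follows from the chain rule, because the first row of $J_k$ is zero and the lower right block of $\Gamma_{r-1}^{-1}$ is $\operatorname{var}(Y_{[r-1]})^{-1}$. □

### 2.4 *Mixed parameterisation for a cut*

For $B\subseteq V$ regard $\mathcal M(\Delta[B])$ as a model on $\mathcal X_B$. Let $d_B$ be its dimension, and let $G_B(\eta)$ be its determinant (2) at the canonical parameter $\eta$. In products over $B$ we write $S$ for $S(B)$. An empty $S$ has one configuration, of probability one.

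**Proposition 4.** *Suppose that $\Delta_{r-1}=\Delta[A]$, where $A$ is a cut.*

(i) *The marginal $p_A$ belongs to $\mathcal M(\Delta[A])$ and has mixed parameter $\phi_{[r-1]}$. The conditional distribution given $X_A$ depends only on $\phi_r$. If $H^A$ is the information matrix of the marginal model, then*
$$H=\operatorname{diag}\{H^A(\phi_{[r-1]}),H_{rr}\},\qquad H_{rr}=\sum_{x_A}p_A(x_A)\operatorname{var}(Y_r\mid x_A,\phi_r). \tag{5}$$

(ii) *Suppose that the cut is modular. Given $X_A=x_A$, the vectors $X_B$, for the components $B$ of $V\setminus A$, are independent. Each has a distribution in $\mathcal M(\Delta[B])$, with a canonical parameter $\eta_{B,x_S}$ depending on $x_A$ only through $x_S$. The map $\phi_r\mapsto(\eta_{B,x_S})$ is a linear bijection, and*
$$h_r=\prod_B\prod_{x_S}p_S(x_S)^{d_B}\,G_B(\eta_{B,x_S}). \tag{6}$$

*Proof.* (i) A face not contained in $A$ meets exactly one component $B$, and lies in $B\cup S(B)$. Summing (1) over $x_B$ therefore leaves a positive function of $x_{S(B)}$, whose logarithm belongs to $L(\Delta[A])$. Thus $p_A\in\mathcal M(\Delta[A])$, and its mean parameter is $\mu_{[r-1]}$. The conditional distribution is proportional to $\exp(\phi_r^TY_r)$, and (5) follows.

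(ii) By Proposition 1, the faces meeting $B$ are the sets $D\cup T$ with $\emptyset\ne D\in\Delta[B]$ and $T\subseteq S$. Given $x_S$, the coefficient of $Y(D,i)$ is
$$\eta_{B,x_S}(D,i)=\sum_{T\subseteq\{u\in S:\,x_u\ne0\}}\theta\{D\cup T,(i,x_T)\}.$$
This is a unitriangular transformation of $\phi_r$. In the new coordinates $H_{rr}$ is block diagonal. The block for $\eta_{B,x_S}$ is $p_S(x_S)$ times the information matrix of $\mathcal M(\Delta[B])$, which gives (6). □

We call the chain *modular* if there are sets $\emptyset=A_0\subset A_1\subset\dots\subset A_r=V$ such that $\Delta_k=\Delta[A_k]$ and $A_{k-1}$ is a modular cut of $\Delta_k$, regarded as a complex on $A_k$. The *pieces* of the chain are the components $B$ of the sets $A_k\setminus A_{k-1}$, and $S=S(B)$ is then the set of neighbours of $B$ in $A_{k-1}$.

Repeated use of Proposition 4 gives the following.

**Corollary 1.** *For a modular chain, $p(x)=\prod_Bp(x_B\mid x_S)$ and $H$ is block diagonal. Each $h_k$ is given by (6), with the product taken over the pieces in $A_k\setminus A_{k-1}$, and the probabilities $p_S(x_S)$ in that product depend only on $\phi_{[k-1]}$.*

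## 3 Reference priors for discrete hierarchical models

### 3.1 *Reference priors*

We recall the algorithm of Berger & Bernardo (1992) for the order $(\phi_1,\dots,\phi_r)$. Other orders are handled by relabelling.

Let $K=K_1\times\dots\times K_r$ be a product of compact rectangles with non-empty interiors. Let $H_{\ge k}$ be the submatrix of $H$ for the groups $k,\dots,r$, and put $g_k=\det H_{\ge k}/\det H_{\ge k+1}$, with $g_r=h_r$. The reference prior on $K$ is built from the conditional densities
$$\pi_K(\phi_k\mid\phi_{[k-1]})\propto\exp\{\tfrac12E(\log g_k\mid\phi_{[k]})\},\qquad\phi_k\in K_k, \tag{7}$$
for $k=r,\dots,1$. Each expectation uses the conditional densities already constructed.

A reference prior on $\mathbb R^d$ is a positive finite pointwise limit of $\pi_K(\phi)/\pi_K(\phi^*)$, for a fixed $\phi^*$, along a sequence of such sets increasing to $\mathbb R^d$. Our necessity statements allow any sequence, and different sequences for different orders. Our formulae hold for every sequence.

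If $\phi_k$ is ranked last, then (7) shows that the reference prior $\pi$ satisfies
$$\pi/h_k^{1/2}\ \text{ does not depend on }\phi_k, \tag{8}$$
both on $K$ and in the limit.

The condition of Datta & Ghosh (1995) is that $H$ be block diagonal and
$$h_k(\phi)=a_k(\phi_k)\,b_k(\phi_j:j\neq k),\qquad k=1,\dots,r, \tag{9}$$
for positive functions $a_k$ and $b_k$. Backward induction in (7) then gives $\pi_K\propto\prod_ka_k^{1/2}$, for every order and every $K$.

We say that a positive analytic function $F$ on $\mathbb R^d$ *separates* two disjoint subvectors $\psi$ and $\psi'$ of $\phi$ if
$$\partial^2\log F/\partial\psi\,\partial\psi'^{\,T}=0.$$
Equivalently, $F$ is a function free of $\psi$ times a function free of $\psi'$. By analyticity, such a factorisation on one rectangle with non-empty interior implies separation on all of $\mathbb R^d$.

### 3.2 *A two-parameter submodel*

We first exclude chains whose last group contains an interaction all of whose lower-order terms lie in earlier groups. The argument uses a family of $2\times2$ tables. On $\mathcal T=\{(s,t)\in\mathbb R^2:|s|+|t|<1\}$ define the odds ratio
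$$\rho(s,t)=\frac{(1+t)^2-s^2}{(1-t)^2-s^2}. \tag{10}$$

**Proposition 5.** *Let $F(s,t)$ be a quotient of real polynomials which are positive on $\mathcal T$. Suppose that the rational function $F(0,t)$ has no zero or pole in the strip $|\operatorname{Re}t|<1$. If $F(s,t)=a(s)\,b\{\rho(s,t)\}$ on $\mathcal T$ for positive functions $a$ and $b$, then $b(\rho)=c\rho^\beta$ for some $c>0$ and real $\beta$.*

*Proof.* Setting $s=0$ shows that $b$ is smooth on $(0,\infty)$. Put $R(\rho)=\rho b'(\rho)/b(\rho)$. The derivative $\partial_t\log\rho$ is the sum of the four numbers $(1\pm s\pm t)^{-1}$, and so is positive on $\mathcal T$. Hence
$$R\{\rho(s,t)\}=\frac{\partial_t\log F(s,t)}{\partial_t\log\rho(s,t)},$$
and the right-hand side is rational in $(s,t)$.

On the diagonal, $\rho(t,t)=(1+2t)/(1-2t)$ is a Möbius map of $(-\frac12,\frac12)$ on to $(0,\infty)$. Therefore $R$ is a rational function.

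On the line $s=0$ we obtain the identity of rational functions
$$R\left\{\left(\frac{1+t}{1-t}\right)^2\right\}=\frac{1-t^2}{4}\,\partial_t\log F(0,t).$$
The right-hand side is finite on the closed unit disc. For $t\ne\pm1$ this is the hypothesis on $F(0,t)$, and for $t=\pm1$ it holds because a logarithmic derivative has at most simple poles.

The map $t\mapsto\{(1+t)/(1-t)\}^2$ takes the closed unit disc on to the whole Riemann sphere. Thus $R$ has no pole, even at infinity, and is constant. □

Now let $r\ge2$, and suppose that $\Delta\setminus\Delta_{r-1}$ has a minimal member $D$ with $|D|\ge2$. Let $k$ be the smallest index such that $\Delta_k$ contains all proper subsets of $D$. Then $1\le k<r$, and there is $v\in D$ such that $D'=D\setminus\{v\}$ is not in $\Delta_{k-1}$.

Fix any cell $y\in\mathcal X_D$. For $u\in D$ and $T\subseteq D$ put
$$\chi_u=2\cdot1\{x_u=y_u\}-1,\qquad\chi_T=\prod_{u\in T}\chi_u.$$
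Let $\nu$ be a positive product distribution with $\nu(X_u=y_u)=\frac12$ for $u\in D$, the other variables being uniform. We shall use the following orthogonality property.

(O) If $T\subseteq D$ is not a face of $\Delta_j$, and $g$ is any function of $x_{V\setminus D}$, then $\chi_Tg$ is orthogonal to $L_j$ under $\nu$.

Indeed, each face of $\Delta_j$ omits some $u\in T$, and $\chi_u$ has mean zero.

Define
$$p_{s,t}=\nu\,(1+s\chi_{D'}+t\chi_D),\qquad(s,t)\in\mathcal T. \tag{11}$$
This is a positive distribution which depends only on $x_D$, so it lies in $\mathcal M(\Delta)$. Finally, let $w_y$ be the coefficient of $Y_r$ in the expansion of $1\{x_D=y\}$ in the basis of § 2.2.

**Proposition 6.** *In the setting just described, the following hold.*

(i) *Along (11), $\phi_k$ depends only on $s$, $\phi_r=2^{|D|-2}(\log\rho)\,w_y$, and the other groups are constant.*

(ii) *None of $h_r$, $h_r/h_k$ and $G_{r-1}$, evaluated at $p_{s,t}$, has the form $a(s)b(\rho)$.*

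(iii) *The function $G_r/G_{r-1}^2$ does not separate $\phi_{[r-1]}$ and $\phi_r$.*

*Proof.* (i) By (O), $\mu_{[r-1]}$ does not depend on $t$, and $\mu_{[k-1]}$ is constant. Since $p_{s,0}\in\mathcal M(\Delta_k)$, we have
$$p^{(k)}=\dots=p^{(r-1)}=p_{s,0}.$$
Thus $\phi_j$ is constant for $j<k$ and zero for $k<j<r$.

Next, $\log(1+s\chi_{D'}+t\chi_D)$ is a linear combination of $1$, $\chi_{D'}$, $\chi_v$ and $\chi_D$, in which $\chi_D$ has coefficient $\frac14\log\rho$. The functions $\log\nu$, $\chi_{D'}$, $\chi_v$ and $\chi_D-2^{|D|}1\{x_D=y\}$ belong to $L_{r-1}$. This gives the value of $\phi_r$. Note that $w_y\ne0$, because $\chi_D\notin L_{r-1}$ by (O).

(ii) We first check the hypotheses of Proposition 5. The functions $G_j(p_{s,t})$ are polynomials, positive on $\mathcal T$.

Varying $\phi_k$ while $\phi_j=0$ for $k<j<r$ preserves the equality $p^{(r-1)}=p^{(k)}$. Hence $J_k$ is the covariance, under $p_{s,0}$, between $(1,Y_{[r-1]})$ and the residual of $Y_k$ after regression on $L_{k-1}$. Its entries are rational in $s$, with denominator $G_{k-1}(p_{s,0})$. By (4), each of the three functions is a quotient of polynomials positive on $\mathcal T$.

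For $s=0$ the matrix $J_k$ is real and free of $t$, and $\operatorname{Re}p_{0,t}>0$ when $|\operatorname{Re}t|<1$. Proposition 2(ii) excludes zeros and poles in this strip.

If one of the functions had the stated form, its restriction to $s=0$ would therefore be $c\rho^\beta$ with $c>0$. We show that each tends to zero both as $t\to1$ and as $t\to-1$, which is impossible for a power of $\rho$.

Under $p_{0,t}$, Proposition 3 gives
$$4^{|D|}\,w_y^TH_{rr}w_y\le\operatorname{var}(\chi_D)=1-t^2.$$
Since $H_{rr}$ is bounded, $h_r\to0$ at both ends.

Also $p_{0,t}\le2\nu$, so that $\Gamma_{r-1}(p_{0,t})^{-1}\succeq\frac12\Gamma_{r-1}(\nu)^{-1}$. By (4), $h_k$ is bounded away from zero, and $h_r/h_k\to0$ at both ends.

Lastly, $\chi_{D'}\mp\chi_v$ are nonzero elements of $L_{r-1}$ with second moments $2(1\mp t)$. The bounded matrix $\Gamma_{r-1}(p_{0,t})$ therefore becomes singular at both ends.

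(iii) Suppose that $G_r/G_{r-1}^2=a(\mu_{[r-1]})\,b(\phi_r)$, with $a$ and $b$ positive and smooth. By (i) and Proposition 5, for every $y\in\mathcal X_D$ there is $\beta_y$ such that
$$b(\lambda w_y)=b(0)\exp(\beta_y\lambda),\qquad\lambda\in\mathbb R.$$
Here $\beta_y=w_y^T\nabla\log b(0)$. The indicators $1\{x_D=y\}$ sum to one, so $\sum_yw_y=0$ and $\sum_y\beta_y=0$. We obtain a contradiction by showing that every $\beta_y$ is positive.

The distribution proportional to $\exp(\lambda1\{x_D=y\})$ has $\phi_r=\lambda w_y$. As $\lambda\to-\infty$, it tends to the uniform distribution $p_*$ on $\{x_D\ne y\}$. For small $\varepsilon>0$, the distribution $p_*+\varepsilon\nu\chi_D$ is positive and, by (O), has the same $\mu_{[r-1]}$ as $p_*$. That mean therefore lies in $\Omega_{r-1}$, and $a(\mu_{[r-1]})$ has a positive finite limit.

An element of $L_{r-1}$ which vanishes on the support of $p_*$ has the form $1\{x_D=y\}g(x_{V\setminus D})$. It is orthogonal to $\chi_Dg$ by (O), which forces $g=0$. Hence $G_{r-1}(p_*)>0$. On the other hand $G_r(p_*)=0$, since $1\{x_D=y\}\in L_r$. It follows that $b(\lambda w_y)\to0$ as $\lambda\to-\infty$, and so $\beta_y>0$. □

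### 3.3 *General hierarchical model*

The next result identifies the last step of the chain.

**Proposition 7.** *Let $r\ge2$, and suppose that at least one of the following holds:*

(i) *$h_r$ separates $\phi_{[r-1]}$ and $\phi_r$;*

(ii) *for every $k<r$, $h_r/h_k$ separates $\phi_k$ and $\phi_r$;*

(iii) *$G_r/G_{r-1}^2$ separates $\phi_{[r-1]}$ and $\phi_r$.*

*Then $\Delta_{r-1}=\Delta[A]$ for a modular cut $A$ of $\Delta$.*

*Proof.* By Proposition 6, every minimal member of $\Delta\setminus\Delta_{r-1}$ is a singleton. Hence $\Delta_{r-1}=\Delta[A]$, where $A=\{u:\{u\}\in\Delta_{r-1}\}$.

Let $u\in A$ and $v\notin A$ be adjacent, and let $k<r$ be such that $\{u\}\in\Delta_k\setminus\Delta_{k-1}$. Consider the members of $\mathcal M(\Delta)$ of the form
$$p(x)\propto\alpha(x_u)\,q_{x_u}(x_v),$$
where $\alpha$ and $q_0,\dots,q_{m_u}$ are arbitrary positive distributions. Here $p^{(j)}$ is uniform for $j<k$, and proportional to $\alpha(x_u)$ for $k\le j<r$. Thus $\phi_k$ depends only on $\alpha$, $\phi_r$ depends only on $q=(q_i)$, and the other groups vanish.

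The matrix $\Gamma_{r-1}(p)$ is determined by $p_A$. By (4), both $G_{r-1}$ and $h_k$ depend only on $\alpha$. Each of (i)–(iii) therefore implies that $G_r(p)$ is a function of $\alpha$ times a function of $q$.

We now compute $G_r(p)$. For $T\in\Delta[V\setminus\{u,v\}]$, let $W_T$ be the tensor product, over $z\in T$, of the spaces of functions on $\mathcal X_z$ with zero sum. The space $W_\emptyset$ consists of the constants. Put
$$\Delta^T=\{D\subseteq\{u,v\}:D\cup T\in\Delta\}.$$
Then $L(\Delta)=\bigoplus_TL(\Delta^T)\otimes W_T$. Under $p$ the variables outside $\{u,v\}$ are jointly uniform and independent of $(X_u,X_v)$. The summands are consequently orthogonal, and their Gram matrices are Kronecker products. Up to a constant factor,
$$G_r(p)=\prod_TG_{\Delta^T}(p_{\{u,v\}})^{\dim W_T}. \tag{12}$$

For a distribution $q'$ on $\mathcal X_v$, let $\Sigma(q')$ be the covariance matrix of the indicators of the nonzero levels, so that $\det\Sigma(q')=\prod_jq'(j)$. There are five possibilities for $\Delta^T$.

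| Maximal faces of $\Delta^T$ | $G_{\Delta^T}$ |
|---|---|
| $\emptyset$ | $1$ |
| $\{u\}$ | $\prod_i\alpha(i)$ |
| $\{u,v\}$ | $\prod_{i,j}\alpha(i)q_i(j)$ |
| $\{v\}$ | $\det\Sigma\{\sum_i\alpha(i)q_i\}$ |
| $\{u\}$ and $\{v\}$ | $\{\prod_i\alpha(i)\}\det\{\sum_i\alpha(i)\Sigma(q_i)\}$ |

Let $n$ and $n'$ be the total exponents in (12) of the last two types. Then
$$\Psi(\alpha,q)=\Big[\det\Sigma\Big\{\sum_i\alpha(i)q_i\Big\}\Big]^{n}\Big[\det\Big\{\sum_i\alpha(i)\Sigma(q_i)\Big\}\Big]^{n'}$$
is a function of $\alpha$ times a function of $q$. It is free of $\alpha$ when all the $q_i$ are equal, and hence it is free of $\alpha$ for every $q$. Letting $\alpha$ concentrate first at $0$ and then at $1$ gives
$$\{\det\Sigma(q_0)\}^{n+n'}=\{\det\Sigma(q_1)\}^{n+n'}$$
for all $q_0$ and $q_1$. Therefore $n=n'=0$.

This says that $T\cup\{v\}\in\Delta$ implies $T\cup\{u,v\}\in\Delta$, so $A$ is a modular cut. □

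This leads to the main result.

**Theorem 1.** *Let $\mathcal M(\Delta)$ be a hierarchical log-linear model, each variable having at least two levels, and let $\phi=(\phi_1,\dots,\phi_r)$ be the mixed parameter of a chain of subcomplexes. Let $K$ be either $\mathbb R^d$ or a product of compact rectangles with non-empty interiors. The following are equivalent.*

(a) *The chain is modular.*

(b) *The matrix $H$ is block diagonal and satisfies (9).*

(c) *Reference priors on $K$ exist for all $r!$ orders and are proportional.*

(d) *Some positive function $\pi$ on $K$ satisfies (8) for every $k$.*

(e) *A reference prior on $K$ exists for the order $(\phi_1,\dots,\phi_r)$ and is a product of functions of the separate groups.*

*When $r=2$ they are also equivalent to the following.*

(f) *The groups $\phi_1$ and $\phi_2$ are independent under the Jeffreys prior.*

*Under these conditions the reference prior, for every order, and the Jeffreys prior are*
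$$\pi^R(\phi)\propto\prod_B\prod_{x_S}G_B(\eta_{B,x_S})^{1/2}, \tag{13}$$
$$\pi^J(\phi)\propto\pi^R(\phi)\prod_B\prod_{x_S}p_S(x_S)^{d_B/2}, \tag{14}$$
*where $B$ runs over the pieces of the chain and $G_B$ is given by (2). Both priors are proper.*

*Proof.* Assume (a). Corollary 1 gives (b), with $a_k$ equal to the product of the factors $G_B$ at step $k$. It also gives (13) and (14). The prior (13) is proper by Proposition 2(i), because the $\eta_{B,x_S}$ are linear coordinates on $\mathbb R^d$. The additional factor in (14) is at most one, so that prior is proper too. When $r=2$ this factor depends only on $\phi_1$, which proves (f).

By § 3.1, (b) implies (c) and (e), and (c) implies (d). It remains to deduce (a) from each of (d), (e) and (f). A chain with $r=1$ is always modular, so let $r\ge2$.

Assume (d). For $j\ne k$, the identity
$$h_j/h_k=(\pi^2/h_k)/(\pi^2/h_j)$$
on $K$ shows that $h_j/h_k$ separates $\phi_j$ and $\phi_k$. By Proposition 7(ii), $\Delta_{r-1}=\Delta[A]$ for a modular cut $A$. By (5), $h_1,\dots,h_{r-1}$ are the corresponding determinants for the marginal model on $A$, and they retain the same separation property. Induction on $r$ gives (a).

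Assume (e). By (8), $h_r$ separates $\phi_{[r-1]}$ and $\phi_r$. By Proposition 7(i), the last step is a modular cut $A$. Equation (5) shows that $g_1,\dots,g_{r-1}$ in (7) are those of the marginal model, and do not involve $\phi_r$. Together with (6), this shows that the reference prior is the reference prior of the marginal model times a fixed positive function of $\phi_r$. This holds on each compact product, and hence in the limit. The marginal model therefore satisfies (e), and induction gives (a).

Finally, let $r=2$. By Proposition 3,
$$\det H=\{\det(\partial\mu_{[1]}/\partial\phi_1^T)\}^2\,G_2/G_1^2,$$
and the first factor depends only on $\phi_1$. Thus (f) implies (a), by Proposition 7(iii). □

Since (a) does not involve $K$, dependence on the order cannot be removed by truncating the parameter space to a rectangle, or by a special choice of the increasing sequence. Nor does the criterion involve the numbers of levels.

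Under (13) the conditional tables $p(x_B\mid x_S)$ are independent, and each has the Jeffreys prior of $\mathcal M(\Delta[B])$. This is the Dirichlet distribution with all parameters $\frac12$ when $B$ is a face. It is given by (3) when $\Delta[B]$ is decomposable. The proof of Proposition 4 shows that (9) continues to hold if each $\eta_{B,x_S}$ is made a group of its own, so (13) is also the reference prior for that grouping.

The earlier results are recovered as follows. In a decomposable graph, let $A$ be the set of vertices lying in at least two cliques. Every other vertex lies in a single clique, so $A$ is a modular cut. With $\Delta_1=\Delta[A]$ and binary variables, (13) and (14) are the priors in Proposition 13 of Consonni & Leucari (2005), expressed in the coordinate $\phi_1$. For a perfect sequence of cliques, the chain with $A_k=C_1\cup\dots\cup C_k$ is modular and its pieces are faces. This gives the prior in Proposition 3.1 of Consonni & Massam (2007).

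Consonni & Leucari (2005, § 4) raise the question of how their prior relates to the hyper-Markov laws of Dawid & Lauritzen (1993). A law is hyper-Markov if $p_U$ and $p_W$ are conditionally independent given $p_{U\cap W}$ whenever $U\cup W=V$ and $U\cap W$ is a complete set separating $U\setminus W$ from $W\setminus U$.

**Corollary 2.** *If $\Delta$ is decomposable and the chain is modular, then (13) is hyper-Markov.*

*Proof.* The Jacobian matrix of $\phi\mapsto\mu_{[r]}$ is block triangular. Its diagonal blocks are the $H_{kk}$, by Proposition 3 applied to the marginal models. The density of $\mu_{[r]}$ is therefore proportional to
$$\prod_B\prod_{x_S}G_B(\eta_{B,x_S})^{-1/2}p_S(x_S)^{-d_B}.$$
Each $\Delta[B]$ is decomposable. By (3) and Proposition 1, the density is a product of powers of marginal probabilities of faces. The domain $\Omega_r$ is defined by positivity of the clique marginal tables, so its indicator also factorises over faces.

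Every face lies in $U$ or in $W$. Hence the mean parameters of $\Delta[U]$ and $\Delta[W]$ are conditionally independent given those of $\Delta[U\cap W]$. These three vectors are in one-to-one correspondence with $p_U$, $p_W$ and $p_{U\cap W}$, because all three sets are cuts. □

*Example (continued).* Apart from $\{\emptyset\}$ and $\Delta$, the coronary heart disease model has 182 subcomplexes, each defining a two-group mixed parameterisation. Exactly 16 of them have an order-invariant reference prior. They are the $\Delta[A]$ with $A=\{f\}$ or $\{b,e\}\subseteq A\ne V$. The choice of Consonni & Leucari (2005) is $A=\{b,e\}$.

Decomposability is not necessary for order invariance. Consider a wheel, formed by joining a vertex $u$ to every vertex of a chordless cycle $B$ of length at least four. This graph has no complete separator, but $\{u\}$ is a modular cut. For both orders, $p_{\{u\}}$ has the Dirichlet prior with parameters $\frac12$, and the tables $p(x_B\mid x_u)$ independently have the Jeffreys prior of the cycle.

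At the other extreme, suppose that the arrows of § 2.1 form a strongly connected graph. Then no chain with $r\ge2$ has an order-invariant reference prior. This is the case for chordless cycles of length at least four, for rectangular lattices with at least two rows and columns, and for the three-way table with no three-factor interaction.

### 3.4 *Arbitrary cuts*

Condition (e) of Theorem 1 concerns the order of the chain. For two groups, independence under the opposite order is a weaker property, which we now identify. Write $\pi_{12}$ and $\pi_{21}$ for the reference priors with $\phi_1$ and $\phi_2$, respectively, ranked first.

**Theorem 2.** *In the setting of Theorem 1, let $r=2$. The prior $\pi_{21}$ on $K$ exists and is a function of $\phi_1$ times a function of $\phi_2$ if and only if $\Delta_1=\Delta[A]$ for a cut $A$.*

*In that case let $\pi_A$ be the normalised Jeffreys density of $\mathcal M(\Delta[A])$, and let $h_2$ be the determinant of $H_{22}$ in (5). Both reference priors on $\mathbb R^d$ exist and are proper, and*
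$$\pi_{12}(\phi)=\pi_A(\phi_1)\,\frac{h_2(\phi_1,\phi_2)^{1/2}}{\int h_2(\phi_1,\psi)^{1/2}\,d\psi}, \tag{15}$$
$$\pi_{21}(\phi)\propto\pi_A(\phi_1)\exp\Big\{\frac12\int\pi_A(\psi)\log h_2(\psi,\phi_2)\,d\psi\Big\}. \tag{16}$$
*They coincide if and only if the cut is modular.*

*Proof.* Let $A$ be a cut. By (5), $H$ is block diagonal and $h_1^{1/2}\propto\pi_A(\phi_1)$. Thus (7) gives (15) and (16), with the integrals restricted to compact rectangles and $\pi_A$ renormalised. We justify the passage to the limit.

Put $N=|\mathcal X_A|$. The marginal $p_A$ is uniform at $\phi_1=0$, and in general
$$\exp(-c\|\phi_1\|)\le Np_A(x_A)\le N$$
for some $c>0$. By (5),
$$\exp(-cd_2\|\phi_1\|)\,h_2(0,\phi_2)\le h_2(\phi_1,\phi_2)\le N^{d_2}h_2(0,\phi_2). \tag{17}$$
At $\phi_1=0$ the determinant $G_1(p)$ is constant. Since $\phi_2$ is a subvector of $\theta$, equation (4) and Proposition 2(i) show that $h_2(0,\phi_2)$ decays exponentially in $\|\phi_2\|$. The density $\pi_A$ also decays exponentially. By (17) and dominated convergence, the limits are (15) and (16), and both are proper. The last assertion of the theorem follows from Theorem 1.

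Conversely, suppose that $\pi_{21}$ is a product. By (8), $h_1$ separates $\phi_1$ and $\phi_2$. Since
$$h_1=\{\det(\partial\mu_{[1]}/\partial\phi_1^T)\}^2/G_1,$$
so does $G_1$. Proposition 6 then gives $\Delta_1=\Delta[A]$ for some $A$. Suppose that $S(B)$ is not a face, for some component $B$ of $V\setminus A$. Choose a minimal set $D\subseteq S(B)$ which is not a face, so that $|D|\ge2$.

For a positive function $g$ on $\mathcal X_A$ and $\mu\in\Omega_1$, there is a unique distribution proportional to $g\exp(\xi^TY_1)$, for some $\xi$, under which $Y_1$ has mean $\mu$. Let $\Phi(\mu,g)$ be the value of $G_1$ at this distribution. By the implicit function theorem, $\Phi$ is real analytic. Let $\mathcal P$ be the set of those $g$ for which $\Phi(\mu,g)/\Phi(\mu,1)$ does not depend on $\mu$. This set is invariant under scaling and closed among the positive functions. Since $G_1$ separates the two groups, $\mathcal P$ contains
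$$g_f(x_A)=\sum_{x_{V\setminus A}}\exp f(x),\qquad f\in L(\Delta).$$

For each $u\in D$ choose a neighbour $v(u)\in B$. Define $Q\in L(\Delta)$ by
$$Q(x)=\sum_{v\in B}1\{x_v\ge2\}+\sum_{\substack{v,v'\in B\\ \text{adjacent}}}1\{x_v\ne x_{v'}\}+\sum_{u\in D}1\{x_{v(u)}=1,\ x_u\ne1\}.$$
Let $y=(1,\dots,1)\in\mathcal X_D$. As $B$ is connected, $Q(x)=0$ exactly when either $x_B$ is identically $0$, or $x_B$ is identically $1$ and $x_D=y$.

Fix $v_0\in B$ and $\gamma>0$, and take $f=(\log\gamma)1\{x_{v_0}=1\}-nQ$. As $n\to\infty$, $g_f$ tends to a multiple of $1+\gamma1\{x_D=y\}$. Hence $\exp(\lambda1\{x_D=y\})\in\mathcal P$ for all $\lambda>0$, and by analyticity for all real $\lambda$.

Now form the family (11) for the chain $\{\emptyset\}\subset\Delta_1\subset\Delta_1\cup\{D\}$ on $A$. By Proposition 6(i), the mean of $Y_1$ under $p_{s,t}$ depends only on $s$, and $p_{s,t}$ is proportional to
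$$\exp(\lambda1\{x_D=y\}+\xi^TY_1),\qquad\lambda=2^{|D|-2}\log\rho,$$
for some $\xi$. Therefore $G_1(p_{s,t})=a(s)b(\rho)$, contrary to Proposition 6(ii). Thus $A$ is a cut. □

*Example (continued).* The marginal model for $(X_e,X_b,X_c)$ is a path, in which $\{e\}$ is a cut but not a modular cut. Put
$$\alpha=\operatorname{pr}(X_e=1),\quad q_i=\operatorname{pr}(X_b=1\mid X_e=i),\quad z_j=\operatorname{pr}(X_c=1\mid X_b=j),$$
and $\bar q=(1-\alpha)q_0+\alpha q_1$. The groups are $\alpha$ and $(q_0,q_1,z_0,z_1)$. In these coordinates,
$$h_2=\frac{\alpha(1-\alpha)\,\bar q(1-\bar q)}{\prod_iq_i(1-q_i)\prod_jz_j(1-z_j)}.$$

Let $\pi_0$ be the product of five $\mathrm{Be}(\frac12,\frac12)$ densities. By (15), $\pi_{12}$ is $\pi_0\{\bar q(1-\bar q)\}^{1/2}$ divided by a normalising function of $\alpha$. When $\alpha$ has the $\mathrm{Be}(\frac12,\frac12)$ distribution, a classical integral gives $E(\log\bar q)=2\log\{(q_0^{1/2}+q_1^{1/2})/2\}$. Hence (16) becomes
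$$\pi_{21}\propto\pi_0\,\big(q_0^{1/2}+q_1^{1/2}\big)\big\{(1-q_0)^{1/2}+(1-q_1)^{1/2}\big\}.$$
If the second group is divided into $(q_0,q_1)$ and $(z_0,z_1)$, the chain becomes modular and all six orders give $\pi_0$.

## 4 Discussion

Two-group mixed parameterisations defined by a hierarchical submodel fall into three classes.

| Submodel $\Delta_1$ | Order invariance | Product form of $\pi_{12}$ and of $\pi^J$ | Product form of $\pi_{21}$ |
|---|---|---|---|
| $\Delta[A]$, with $A$ a modular cut | yes | both | yes |
| $\Delta[A]$, with $A$ any other cut | no | neither | yes |
| any other subcomplex | no | neither | no |

The two groups are orthogonal in all three classes. Orthogonality, and even likelihood independence, is therefore not enough for order invariance. The parameterisation of a two-way table by its margins and its odds ratios belongs to the third class, whatever the size of the table.

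The restriction to $r=2$ in part (f) of Theorem 1 is needed. For the modular three-group chain in the last example, (14) contains the factor $\{\bar q(1-\bar q)\}^{1/2}$, so the groups are dependent under the Jeffreys prior.

The necessity proofs use the product structure of the table and the fact that each $\Delta_k$ is a complex. We have not classified groupings which divide the components of a single interaction term, as one-at-a-time priors for polytomous variables do, or mixed parameterisations of general exponential families.
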